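\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of Information Consistency for Extended T-process Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The main theorem of Wang, Shi and Lee (2015) states that the extended t-process regression (eTPR) model with estimated kernel parameters is information consistent. In this article, we derive it from two elementary matrix inequalities applied to the likelihood ratio. The proof needs no reduction to Gaussian processes, representer theorem or convex duality. It also avoids an unjustified step of the original argument, which concerns the inverse of the estimated kernel matrix. The main proof is given for independent and identically distributed covariates, and an example shows that the theorem is false if no condition is put on the covariates. For arbitrary covariates, the same inequalities still bound the average loss of the maximum likelihood fit from above.
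\end{abstract}
\end{frontmatter}

\section{Introduction}

Suppose that responses are generated by
\begin{equation}
y_i=f_0(x_i)+\epsilon_i,\qquad i=1,\ldots,n, \label{true}
\end{equation}
with covariates $x_i\in\mathcal X\subset R^p$ and a fixed unknown function $f_0$. Wang, Shi and Lee (2015), hereafter WSL, proposed to fit (\ref{true}) by an eTPR model, a heavy-tailed version of Gaussian process regression (GPR). Their main theorem, Proposition 3 of that paper, is information consistency: the Kullback-Leibler distance between the true and the fitted densities of the responses is $o(n)$ on average.

For GPR with a known kernel, Kakade \textit{et al}. (2005) obtained regret bounds, from which Seeger \textit{et al}. (2008) derived information consistency. With Gaussian errors such bounds can be read from the marginal likelihood; see also the ridge regression identity of Zhdanov and Kalnishkan (2011). Wang and Shi (2014) considered estimated kernel parameters, and WSL adapted their argument to the eTPR model. The theorem reappears as Proposition 5 of the journal version (Wang \textit{et al}., 2017), and Wang \textit{et al}. (2020) refer to that paper for the proof of a variant.

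The argument of WSL conditions on a latent scale, applies the representer theorem and Fenchel-Legendre duality with an auxiliary Gaussian posterior, and then integrates the scale out. To handle the estimator, it asserts that the estimated and true kernel matrices satisfy
\begin{equation}
\hat K^{-1}K-I\longrightarrow 0. \label{claim}
\end{equation}
These matrices grow with $n$ and may be singular, and (\ref{claim}) does not follow from continuity of the kernel and consistency of the estimator.

In this paper, we work directly with the ratio of the two $t$ densities, which consists of a quadratic form and a determinant. The quadratic form is bounded by the Cauchy-Schwarz inequality. The determinant is bounded through diagonal blocks of a fixed size. Both bounds require only that the \emph{entries} of $\hat K-K$ be small, which follows from dominated convergence.

Section 2 recalls the model, and Section 3 states the results. Section 4 gives two examples on the role of the conditions, and Section 5 concludes. Proofs are collected in the Appendix, whose Part A is the complete proof of the main theorem.

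\section{eTPR models}

Fix $\nu>0$ and $\omega>0$; WSL take $\omega=\nu-1$. The extended multivariate $t$-distribution $EMTD(\nu,\omega,\mu,\Sigma)$ on $R^n$ has the density
\begin{equation}
|2\pi\omega\Sigma|^{-1/2}\frac{\Gamma(n/2+\nu)}{\Gamma(\nu)}
\left(1+\frac{(z-\mu)^T\Sigma^{-1}(z-\mu)}{2\omega}\right)^{-(n/2+\nu)}. \label{emtd}
\end{equation}
It is the mixture of $N(\mu,r\Sigma)$ over an inverse gamma variable $r\sim\mathrm{IG}(\nu,\omega)$.

Write $X_n=(x_1,\ldots,x_n)^T$, $y=(y_1,\ldots,y_n)^T$ and $f=(f_0(x_1),\ldots,f_0(x_n))^T$. As in the Appendix of WSL, the errors are independent of the covariates and are independent $N(0,r\phi_0)$ given $r$. The true density $p_0$ of $y$ given $X_n$ is therefore that of $EMTD(\nu,\omega,f,\phi_0I)$.

Let $k(\cdot,\cdot;t)$, $t\in\Theta\subset R^d$, be measurable covariance kernels, and put $K_n(t)=(k(x_i,x_j;t))_{n\times n}$. Under the eTPR model with mean function zero, the density $p_{\phi,t}$ of $y$ given $X_n$ is that of $EMTD(\nu,\omega,0,K_n(t)+\phi I)$. For an estimator $\hat\theta=\hat\theta_n$ of $\theta\in\Theta$, the fitted density is $p_{\phi_0,\hat\theta}$. We set $K=K_n(\theta)$, $\hat K=K_n(\hat\theta)$ and
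\[
L_n(t)=\log p_0(y)-\log p_{\phi_0,t}(y).
\]
This is the cumulative loss of sequential prediction with parameter $t$. For fixed $t$, its mean given $X_n$ is the Kullback-Leibler distance $D[p_0,p_{\phi_0,t}]$.

Below, $|A|$ is the determinant of a matrix $A$, $\|v\|$ is the Euclidean norm, and $A\preceq B$ means that $B-A$ is positive semidefinite. We write $L^+$ and $L^-$ for the positive and negative parts of $L$.

\section{Information consistency}

\subsection{Main result}

We use the following conditions.

\begin{itemize}
\item[(A)] The norm $\rho=\|f_0\|_k$ of $f_0$ in the reproducing kernel Hilbert space of $k(\cdot,\cdot;\theta)$ is finite, and $R_n=E\log|I+\phi_0^{-1}K_n(\theta)|=o(n)$.
\item[(B)] The kernel $k(u,v;t)$ is continuous in $t$ for each $(u,v)$, $|k|\le\kappa$ for a constant $\kappa$, and $\hat\theta\to\theta$ in probability.
\item[(C)] The covariates $x_1,x_2,\ldots$ are independent and identically distributed.
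\end{itemize}

Conditions (A) and (B) are those of WSL, with almost sure convergence weakened to convergence in probability. WSL average over the distribution of $X_n$ without specifying it. Condition (C) is the sampling scheme stated by Wang and Shi (2014), whose theorem they extend. Example 1 shows that it cannot simply be omitted.

\vskip10pt\noindent\textbf{Proposition 1} \textit{Under (A), (B) and (C), as $n\to\infty$,}
\begin{align}
&\frac1nE\,D[p_0,p_{\phi_0,\hat\theta}]\longrightarrow0, \label{kl}\\
&\frac1nE\,L_n(\hat\theta)^+\longrightarrow0. \label{loss}
\end{align}

Statement (\ref{kl}) is the theorem of WSL. The estimator may depend on the data in any way, and the expectation covers both $X_n$ and $\hat\theta$. If $\hat\theta\to\theta$ almost surely, one may instead average over $X_n$ alone, by applying (\ref{kl}) with the errors that enter $\hat\theta$ held fixed. Statement (\ref{loss}) concerns the loss on the same responses from which $\hat\theta$ was computed. This is the quantity that Lemma 3 of WSL bounds from above.

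\subsection{Complements}

The next two results are not needed for Proposition 1. The first treats other designs, including fixed ones.

\vskip10pt\noindent\textbf{Proposition 2} \textit{Assume (A) and (B), and let $X_n$ have any distribution.}
\begin{itemize}
\item[(i)] \textit{If $(\hat\phi,\hat\theta)$ maximizes $p_{\phi,t}(y)$ over a set containing $(\phi_0,\theta)$, and $\hat\phi\to\phi_0$ in probability, then (\ref{loss}) holds.}
\item[(ii)] \textit{If $P(c^{-1}K\preceq\hat K\preceq cK)\to1$ for some $c\ge1$, then (\ref{kl}) and (\ref{loss}) hold.}
\item[(iii)] \textit{If $\mathcal X$ is compact and $k$ is jointly continuous in $(u,v,t)$, then (\ref{kl}) and (\ref{loss}) hold.}
\end{itemize}

Part (i) uses only the assumptions of WSL on their maximum likelihood (ML) estimator. If (\ref{claim}) holds in operator norm, then part (ii) applies with $c=2$. Thus the cases in which the original step is valid are covered without (C).

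An estimator may overfit, so $L_n(\hat\theta)$ can have a negative mean. A little smoothness makes (\ref{loss}) two-sided.

\vskip10pt\noindent\textbf{Proposition 3} \textit{If $\Theta$ is bounded and $|k(u,v;t)-k(u,v;t')|\le C\|t-t'\|$ for all $u,v,t,t'$, then $E\,L_n(\hat\theta)^-=O(\log n)$. In this case (\ref{loss}) implies $E|L_n(\hat\theta)|/n\to0$.}

\vskip10pt
The squared exponential plus linear kernel used by WSL satisfies this condition when the covariates and the parameters range over bounded sets.

\section{Examples}

In both examples $\phi_0=1$ is known, $\Theta=\{0,1,1/2,1/3,\ldots\}$, $\theta=0$, and $\hat\theta$ is the ML estimator, with ties broken in the listed order. Conditions (A) and (B) hold, and $\hat\theta\to\theta$ almost surely. The claims are verified in the Appendix.

\vskip10pt\noindent\textbf{Example 1} (a condition on the covariates is needed). Let $x_i=i$, $f_0=1$ and $k(\cdot,\cdot;0)=1$. Consider the functions $g:R\to\{-1,1\}$ for which $\{u:g(u)=-1\}$ is a nonempty set of integers contained in $(j,j^2]$ for some integer $j\ge2$. List them without repetition as $g_1,g_2,\ldots$, and put $k(u,v;1/l)=g_l(u)g_l(v)$. Then
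\[
\liminf_{n\to\infty}\frac1nE\,D[p_0,p_{\phi_0,\hat\theta}]>0.
\]

\noindent\textbf{Example 2} (continuity alone does not make (\ref{loss}) two-sided). Let the $x_i$ be independent and uniform on $\mathcal X=[0,1)$, and let $f_0=0$ and $k(\cdot,\cdot;0)=0$. Consider the kernels $g(u)g(v)/j$, where $j\ge1$ is an integer and $g:\mathcal X\to\{-1,1\}$ is constant on the dyadic intervals of length $2^{-j}$. List them in order of increasing $j$ as $k(u,v;1/l)$, $l\ge1$. Then (C) also holds, but
\[
\limsup_{n\to\infty}\frac1nE\,L_n(\hat\theta)<0.
\]
So if $\hat\theta$ is allowed to vary with $y$ inside the integral defining $D$, conditions (A)--(C) give the upper bound (\ref{loss}) but no matching lower bound.

\section{Concluding remarks}

The closed form of the eTPR marginal density makes a variational argument unnecessary. The remaining difficulty is the estimated kernel, because continuity compares only matrices of a fixed size. We apply (A) at one fixed sample size $m$ and cut the sample into blocks of that size, so that no stronger comparison is required.

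\section*{Appendix}

Dividing $y$ and $f_0$ by $\sqrt{\phi_0}$ and $k$ by $\phi_0$ leaves $L_n$, $D$, $\rho$ and $R_n$ unchanged. We therefore take $\phi_0=1$, and write
\[
\Sigma=I+\hat K,\qquad \Delta=\hat K-K,\qquad \epsilon=y-f,\qquad S=2\omega+\|\epsilon\|^2.
\]

\subsection*{A. Proof of the main result}

For $\hat K=K$, the first step of Lemma 1 is one half of the familiar variational formula for ridge regression (see Zhdanov and Kalnishkan, 2011). Lemma 2 uses the standard tangent bound for the log-determinant, and reduces to Fischer's inequality when $\Delta=0$.

\vskip10pt\noindent\textbf{Lemma 1} \textit{If $K\preceq\lambda\Sigma$, then}
\[
L_n(\hat\theta)^+\le\tfrac12\log|\Sigma|+(n+2\nu)\rho\sqrt{\lambda/S}.
\]

\noindent\textbf{Proof}: Put $v=\Sigma^{-1}f$ and $b=f^T\Sigma^{-1}f=v^T\Sigma v$. The reproducing property and the Cauchy-Schwarz inequality give
\[
b=\Big\langle f_0,\sum_iv_ik(x_i,\cdot;\theta)\Big\rangle_k\le\rho\sqrt{v^TKv}\le\rho\sqrt{\lambda b},
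\]
so $b\le\rho^2\lambda$. By the triangle inequality and $\Sigma^{-1}\preceq I$,
\[
2\omega+y^T\Sigma^{-1}y\le2\omega+(\|\epsilon\|+\sqrt b)^2\le(\sqrt S+\sqrt b)^2.
\]
Hence, from (\ref{emtd}),
\begin{align*}
L_n(\hat\theta)&=\tfrac12\log|\Sigma|+\Big(\frac n2+\nu\Big)\log\frac{2\omega+y^T\Sigma^{-1}y}{S}\\
&\le\tfrac12\log|\Sigma|+(n+2\nu)\log\big(1+\sqrt{b/S}\big).
\end{align*}
The last line is nonnegative, and $\log(1+z)\le z$ completes the proof.~$\sharp$

\vskip10pt\noindent\textbf{Lemma 2} \textit{Partition $\{1,\ldots,n\}$ into blocks $B$, and let $K_B$ be the corresponding principal submatrices of $K$. Then}
\[
\log|\Sigma|\le\sum_B\Big(\log|I+K_B|+\sum_{i,j\in B}|\Delta_{ij}|\Big).
\]

\noindent\textbf{Proof}: Let $M$ be block diagonal with blocks $I+K_B$. Applying $\log z\le z-1$ to the eigenvalues of $M^{-1/2}\Sigma M^{-1/2}$ gives
\[
\log|\Sigma|-\log|M|\le\tr\{M^{-1}(\Sigma-M)\}.
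\]
The matrix $M^{-1}$ vanishes outside the blocks, and its entries lie in $[-1,1]$ because $0\preceq M^{-1}\preceq I$. Inside the blocks, $\Sigma-M$ agrees with $\Delta$.~$\sharp$

\vskip10pt\noindent\textbf{Proof of Proposition 1}: Let $\delta_n=\max_{i,j\le n}(E\Delta_{ij}^2)^{1/2}$. For $\eta>0$,
\[
E\Delta_{ij}^2\le E\sup_{\|t-\theta\|<\eta}\{k(x_i,x_j;t)-k(x_i,x_j;\theta)\}^2+4\kappa^2P(\|\hat\theta-\theta\|\ge\eta),
\]
where the supremum is measurable by continuity in $t$. By (C), the first term depends on $(i,j)$ only through whether $i=j$, and it tends to zero with $\eta$ by dominated convergence. For fixed $\eta$, the second term tends to zero as $n\to\infty$. Thus $\delta_n\to0$.

Multiplying the density of $\epsilon$ by $2\omega/S$ gives $\nu/(n/2+\nu)$ times the density of $EMTD(\nu+1,\omega,0,I)$. So $E(1/S)=\nu/\{\omega(n+2\nu)\}$. For any random $\lambda$ with $K\preceq\lambda\Sigma$, Lemma 1 and the Cauchy-Schwarz inequality now give
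\begin{equation}
E\,L_n(\hat\theta)^+\le\tfrac12E\log|\Sigma|+\rho\sqrt{(n+2\nu)(\nu/\omega)E\lambda}. \label{bound}
\end{equation}
Nothing was assumed here about the dependence between $\hat\theta$ and $\epsilon$. We may therefore keep $\hat\theta$ and replace $\epsilon$ by an independent copy. The loss then has mean $D[p_0,p_{\phi_0,\hat\theta}]\ge0$ given $(X_n,\hat\theta)$, so the right side of (\ref{bound}) also bounds $E\,D[p_0,p_{\phi_0,\hat\theta}]$. It remains to show that $E\lambda$ and $E\log|\Sigma|$ are $o(n)$.

Take $\lambda=1+\|\Delta\|_F$, where $\|\Delta\|_F^2=\sum_{i,j}\Delta_{ij}^2$. Then $K\preceq\hat K+\|\Delta\|_FI\preceq\lambda\Sigma$, and $E\lambda\le1+n\delta_n=o(n)$.

Fix $m$, and apply Lemma 2 with $\lfloor n/m\rfloor$ consecutive blocks of size $m$ and at most one shorter block. Each full block has $E\log|I+K_B|=R_m$ by (C), and the shorter one has $\log|I+K_B|\le\tr K_B\le m\kappa$. Therefore
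\[
\frac1nE\log|\Sigma|\le\frac{R_m}{m}+\frac{m\kappa}{n}+m\delta_n.
\]
Let $n\to\infty$ and then $m\to\infty$, and use (A).~$\sharp$

\subsection*{B. Proofs of the complements}

We use two observations. First, $\log|\Sigma|\le\tr\hat K\le n\kappa$, and $\lambda=n\kappa$ is always allowed in Lemma 1. Second, suppose that $a^{-1}\Sigma_1\preceq\Sigma_2\preceq a\Sigma_1$ with $a\ge1$, and let $q_i$ be the density of $EMTD(\nu,\omega,0,\Sigma_i)$. Comparing determinants and quadratic forms in (\ref{emtd}) gives
\begin{equation}
|\log q_1-\log q_2|\le(n+\nu)\log a. \label{compare}
\end{equation}

\noindent\textbf{Proof of Proposition 2}: The derivation of (\ref{bound}), and of the same bound for $E\,D$, did not use (C).

(i) Since $p_{\hat\phi,\hat\theta}(y)\ge p_{1,\theta}(y)$, inequality (\ref{compare}) gives
\[
L_n(\hat\theta)\le L_n(\theta)+(n+\nu)|\log\hat\phi|.
\]
Applying (\ref{bound}) to the constant estimator $\theta$, with $\lambda=1$, shows that $E\,L_n(\theta)^+=o(n)$. Hence $L_n(\hat\theta)^+/n\to0$ in probability. By Lemma 1 with $\lambda=n\kappa$ and the value of $E(1/S)$, this sequence has bounded second moments. It therefore converges in mean.

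(ii) On the stated event, take $\lambda=c$ and note that $\log|\Sigma|\le\log|I+cK|\le c\log|I+K|$. Outside it, use $n\kappa$ for both quantities. Then $E\lambda$ and $E\log|\Sigma|$ are $o(n)$, and (\ref{bound}) applies.

(iii) By compactness, $k(\cdot,\cdot;t)\to k(\cdot,\cdot;\theta)$ uniformly as $t\to\theta$. So $\gamma_n=E\max_{i,j}|\Delta_{ij}|\to0$, and $\lambda=1+\|\Delta\|_F$ has mean $o(n)$. Fix $m$. Cut $\mathcal X$ into finitely many Borel cells $U_1,\ldots,U_N$ such that $k(\cdot,\cdot;\theta)$ varies by at most $1/m$ on each $U_l\times U_l$. Group the covariates within cells into at most $n/m+N$ blocks of size at most $m$.

For a block of size $s$, the largest eigenvalue of $K_B$ is at least $\mathbf 1^TK_B\mathbf 1/s\ge\tr K_B-1$. The other eigenvalues sum to at most one, so $\log|I+K_B|\le\log(1+m\kappa)+1$. By Lemma 2,
\[
\frac1nE\log|\Sigma|\le\Big(\frac1m+\frac Nn\Big)\{\log(1+m\kappa)+1\}+m\gamma_n.
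\]
Let $n\to\infty$ and then $m\to\infty$, and apply (\ref{bound}).~$\sharp$

\vskip10pt\noindent\textbf{Proof of Proposition 3}: We use the usual discretization bound for the integrated maximum likelihood of Shtarkov (1987). Let $T\subset\Theta$ be an $n^{-2}$-net with $O(n^{2d})$ points. If $\|t-t'\|\le n^{-2}$, then $\|K_n(t)-K_n(t')\|_F\le C/n$. By (\ref{compare}) with $a=1+C/n$, we have $p_{1,t}\le C'p_{1,t'}$, where $C'=e^{C(1+\nu)}$. Hence
\[
Ee^{-L_n(\hat\theta)}\le C'\sum_{t'\in T}Ee^{-L_n(t')}=O(n^{2d}).
\]
Jensen's inequality gives $E\,L_n(\hat\theta)^-\le\log(1+Ee^{-L_n(\hat\theta)})=O(\log n)$.~$\sharp$

\subsection*{C. Verification of the examples}

We identify a function $g$ with the vector of its values at $x_1,\ldots,x_n$. Laws of large numbers are applied conditionally on $r$.

\vskip10pt\noindent\textbf{Example 1}: For each $u$, only finitely many $g_l(u)$ equal $-1$, so the kernel is continuous in $t$. Also $\rho=1$ and $R_n=\log(1+n)$. Since $|I+gg^T|=n+1$ and
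\begin{equation}
y^T(I+gg^T)^{-1}y=\|y\|^2-(g^Ty)^2/(n+1), \label{rankone}
\end{equation}
the ML choice $\hat g$ maximizes $|g^Ty|$. Taking $j=\lceil\sqrt n\rceil$, we can match the signs of all $y_i$ with $j<i\le n$. So $|\hat g^Ty|/n\to\mu$ almost surely, where $\mu=E(|y_1|\mid r)>1$. For each fixed $g$ the limit is one, and hence $\hat\theta\to0$ almost surely.

Let $h=\hat g^T\mathbf 1/n$. We have $\hat g^Ty=nh+h\mathbf 1^T\epsilon+(\hat g-h\mathbf 1)^T\epsilon$ and $\|\hat g-h\mathbf 1\|^2=n(1-h^2)$. The Cauchy-Schwarz inequality gives, almost surely,
\[
\liminf_{n\to\infty}(1-h^2)\ge\xi,\qquad \xi=(\mu-1)^2/r>0.
\]
Let $L'$ be the loss of $\hat\theta$ on an independent copy $y'$ of $y$, with scale $r'$. Then $\hat g^Ty'/n=h+o_P(1)$, and by (\ref{rankone}),
\[
\frac{L'}n=\frac12\log\frac{1+r'-h^2}{r'}+o_P(1)\ge\frac12\log(1+\xi/r')+o_P(1).
\]
Moreover $E(L')^-\le Ee^{-L'}=1$. Since $EL'=E\,D[p_0,p_{\phi_0,\hat\theta}]$, Fatou's lemma gives the claim.~$\sharp$

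\vskip10pt\noindent\textbf{Example 2}: The kernels tend to zero uniformly as $t\to0$, and $\rho=R_n=0$. The ML estimator exists because $\Theta$ is compact. For the parameter $t$ corresponding to $(j,g)$,
\[
L_n(t)=\frac12\log\Big(1+\frac nj\Big)+\Big(\frac n2+\nu\Big)\log\Big(1-\frac{(g^Ty)^2}{(n+j)S}\Big).
\]
So $L_n(t)/n\to0$ almost surely for each fixed $t$.

Now take $j=\lceil4\log_2n\rceil$. The probability that two of $x_1,\ldots,x_n$ share a dyadic interval of length $2^{-j}$ is at most $n^{-2}$. By the Borel-Cantelli lemma, almost surely for all large $n$ some $g$ at this level has $g^Ty=\sum_i|y_i|$. Hence, almost surely,
\[
\limsup_{n\to\infty}L_n(\hat\theta)/n\le\tfrac12\log(1-2/\pi)<0,
\]
which also forces $\hat\theta\to0$. Since $L_n(\hat\theta)\le L_n(0)=0$, Fatou's lemma gives the claim.~$\sharp$

\section*{References}

\begin{enumerate}
\item Kakade, S. M., Seeger, M. W. and Foster, D. P. (2005), Worst-case bounds for Gaussian process models. \textit{Advances in Neural Information Processing Systems}, 18.

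\item Seeger, M. W., Kakade, S. M. and Foster, D. P. (2008), Information consistency of nonparametric Gaussian process methods. \textit{IEEE Transactions on Information Theory}, 54, 2376-2382.

\item Shtarkov, Y. M. (1987), Universal sequential coding of single messages. \textit{Problems of Information Transmission}, 23, 175-186.

\item Wang, B. and Shi, J. Q. (2014), Generalized Gaussian process regression model for non-Gaussian functional data. \textit{Journal of the American Statistical Association}, 109, 1123-1133.

\item Wang, Z., Li, K. and Shi, J. Q. (2020), A robust estimation for the extended t-process regression model. \textit{Statistics and Probability Letters}, 157, 108626.

\item Wang, Z., Shi, J. Q. and Lee, Y. (2015), Extended T-process regression models. arXiv:1511.03402.

\item Wang, Z., Shi, J. Q. and Lee, Y. (2017), Extended t-process regression models. \textit{Journal of Statistical Planning and Inference}, 189, 38-60. arXiv:1705.05125.

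\item Zhdanov, F. and Kalnishkan, Y. (2011), An identity for kernel ridge regression. arXiv:1112.1390.
\end{enumerate}

\end{document}
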